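# How Many Channels Remove the Spurious Local Minima of a Deep Linear Convolutional Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fully connected linear network, every local minimum of a convex differentiable loss is global once each hidden layer has $m$ units, where $m$ is the smaller of the input and output widths. We determine the corresponding number of channels for convolutional networks. Consider $L$ stride-one layers with kernels of side $K\ge2$ on $d$-dimensional signals. For $m\ge2$ and all large $L$, the threshold is
$$(m-1)\Big(\frac{L(K-1)+1}{K}\Big)^{d}$$
up to an explicit additive constant independent of $L$. First, we construct spurious local minima below this width. Up to lower-order terms, they already occur when an auto-encoder is trained to copy white noise. Second, we prove that above this width no convex differentiable loss has one. Third, we prove that $\Theta(L^{(d-1)/2})$ channels are necessary and sufficient to represent every filter. On images, representation therefore needs order $\sqrt L$ channels, whereas a landscape without spurious minima needs order $L^2$.

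## 1 Introduction

This paper asks how wide a linear convolutional network must be for all of its local minima to be global. Laurent and von Brecht (2018) answered this for fully connected layers. For convolutional layers, Kohn et al. (2022) found spurious minima with one channel. To our knowledge, the number of channels that removes them has remained undetermined.

Our starting point is the frequency description of Tang et al. (2023). A cascade of convolutions acts at each frequency as a product of matrices, but a small kernel cannot adjust these matrices independently. If the frequencies were independent, $m$ channels would suffice. We compute what the coupling costs. Let
$$\Xi=(m-1)\,\frac{\text{volume of the receptive field}}{\text{volume of one kernel}} .$$

• *Spurious minima below the threshold.* For $m\ge 2$ and large depth, a squared loss has a spurious minimum at every width from $m$ to $\Xi-O(1)$. For the identity target we give explicit minima at every depth $L\ge4$, up to width $(1-o(1))\Xi$.

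• *No spurious minima above the threshold.* For large depth, $\Xi+O(1)$ channels make every local minimum global. This is the main result.

• *Representation needs far fewer channels.* The least width that represents every filter on the receptive field has order $L^{(d-1)/2}$.

**Discussion of scope.** The threshold is a worst case over losses, as in the fully connected theorem. We make no claim about generic targets or nonlinear activations. For $m=1$ we prove that the threshold is $o(L^d)$, but we do not determine its order.

## 2 Related work

For fully connected linear networks, Baldi and Hornik (1989) and Kawaguchi (2016) treated the squared loss. Laurent and von Brecht (2018) treated all convex differentiable losses. Trager et al. (2020) linked the latter result to the ability to represent every linear map, and Zhang (2019) showed that depth adds no spurious minima. **In comparison, for convolutions full representation power does not exclude spurious minima, and depth creates them at any fixed width.**

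Kohn et al. (2022; 2024) studied the critical points of single-channel networks on one-dimensional signals, and named higher dimensions as a further direction. Jagadeesan et al. (2022) studied the regularizer induced by two-layer multi-channel networks. Nguyen and Hein (2018) considered nonlinear networks in which one layer has more neurons than there are samples. **Our conditions do not involve the data, and they are sharp in every dimension.**

He et al. (2022) decomposed a large two-dimensional kernel into $L$ layers of $3\times3$ kernels with order $L^2$ channels. We obtain the optimal order $\sqrt L$.

Three techniques are borrowed. Moving among local minima that compute the same function is the method of Laurent and von Brecht (2018). The direct-sum argument in Appendix A.2 is due to Nenashev (2017) and Blomenhofer and Casarotti (2023). Appendix A.4 uses the baby-step giant-step idea of Paterson and Stockmeyer (1973).

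## 3 Cascaded convolutions in the frequency domain

**Preliminary 1, layers.** Let $P_i$ be the space of real polynomials in $x=(x_1,\dots,x_d)$ of degree at most $i$ in each variable. Put $k=K-1$. Layer $l$ is a matrix $T_l\in P_k^{C_l\times C_{l-1}}$ whose coefficients are the kernel weights. Its values at roots of unity are the matrices $T^{(l,uv)}$ of Tang et al. (2023).

**Preliminary 2, products.** Write $T_{j:i}=T_j\cdots T_i$, with empty products equal to the identity. As in Corollary 3.3 of Tang et al., the network $\theta=(T_1,\dots,T_L)$ computes the filter
$$\mu(\theta)=T_{L:1}=B_lA_l,\qquad A_l=T_{l:1},\quad B_l=T_{L:l+1}.$$
We set
$$R=C_0,\quad S=C_L,\quad m=\min(R,S),\quad n=Lk,\quad \kappa=K^d,$$
$$N=RS(n+1)^d,\qquad \Xi=(m-1)(n+1)^d/\kappa .$$
Filters lie in the $N$-dimensional space $P_n^{S\times R}$. Norms are Euclidean norms of coefficients. Ranks of polynomial matrices are taken over $\mathbb R(x)$. A product of two spaces means the real span of the products of their elements.

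**Assumption 3.1.** *We have $K\ge2$ and $L\ge2$. The stride is one, and there are no biases or activations. The objective is $\ell\circ\mu$, where $\ell:P_n^{S\times R}\to\mathbb R$ is convex and differentiable.*

This covers circular and unpadded convolution. For white-noise input on a large enough grid, the mean squared error per pixel against a target filter $f^*$ is $\ell(f)=\|f-f^*\|^2$. A local minimum is *spurious* if it is not global.

**Lemma 3.2.** *Let $\theta^0$ minimize $\ell\circ\mu$ on an open set $\mathcal O$. Put $f=\mu(\theta^0)$, $\Lambda=D\ell(f)$ and $\mathcal F=\mathcal O\cap\mu^{-1}(f)$. At every point of $\mathcal F$,*
$$\Lambda(B_lXA_{l-1})=0\qquad\text{for all } l\text{ and all }X\in P_k^{C_l\times C_{l-1}}.\tag{1}$$

*Proof.* Every point of $\mathcal F$ minimizes the objective on $\mathcal O$. The left side is its derivative in layer $l$. ∎

*Understanding the coupling.* Equation (1) says that the gradient update in Corollary 3.4 of Tang et al. vanishes. Their Dirichlet kernel $\chi$, which mixes the frequencies, appears here as the restriction of $X$ to degree $k$.

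## 4 Optimization problems

### 4.1 Effects of depth on an auto-encoder

Let $I$ denote the $S\times R$ filter that copies the first $m$ channels, and put $\beta=\lfloor (L-2)k/K\rfloor+1$.

**Theorem 4.1.** (Proof in Appendix A.1) *Let all hidden widths equal $C$, where $m\le C\le(m-1)\beta^d$. Then $\|\mu(\theta)-I\|^2$ has a local minimum of value $1$, and its global minimum is $0$.*

The appendix also gives a version for centered kernels.

**(Conclusion)** A deep auto-encoder can lose an entire color channel and be unable to recover it by small changes. Local minima of analytic functions are Lyapunov stable under gradient flow (Absil and Kurdyka, 2006). Hence gradient flow fails on an open set of initializations.

### 4.2 Effects of the number of channels

**Theorem 4.2.** (Proof in Appendix A.2) *Let all hidden widths equal $C$, where $1\le C\le\Xi-\kappa+1$. For some target $f^*$, the function $\|\mu(\theta)-f^*\|^2$ has a local minimum of positive value.*

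**Theorem 4.3.** (Proof in Appendix A.3) *Let all hidden widths be at least $C$. Every local minimum $\theta^0$ satisfies $D\ell(\mu(\theta^0))=0$, and so is global, in each of the following cases.*

*(i) $C>m(n-k+1)^d$.*

*(ii) $C\ge\Xi+\max(R,S)$, $C\ge\delta L^d$ and $L\ge L_0$. Here $\delta\in(0,1]$ is arbitrary, and $L_0$ depends only on $\delta,d,K,R,S$.*

Part (i) is a direct adaptation of the fully connected proof. Part (ii) is harder, because most layers may admit no perturbation $X\ne0$ with $B_lX=0$ and none with $XA_{l-1}=0$. Our $L_0$ is large, and we have not optimized it.

### 4.3 Difficulty of optimization versus representation

**Theorem 4.4.** (Proof in Appendix A.4) *If all hidden widths are at least $(R+S)\,d\,(2\lceil\sqrt L\rceil)^{d-1}$, then $\mu$ is surjective. Conversely, for fixed $d,K,R,S$, surjectivity at constant width $C$ requires $C=\Omega(L^{(d-1)/2})$.*

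Let $C^*(L)$ be the least $C$ such that no depth-$L$ network with all hidden widths at least $C$ has a spurious minimum for any convex differentiable loss.

**Corollary 4.5.** *Fix $d,K,R,S$. If $m\ge2$, then for all large $L$,*
$$\Xi-K^d+1\;<\;C^*(L)\;\le\;\lceil\Xi\rceil+\max(R,S).$$
*Moreover, every width $m\le C\le\Xi-K^d+1$ then has a spurious minimum for some squared loss. If $m=1$, then $C^*(L)=o(L^d)$.*

*Proof.* Let $m\ge2$. Theorem 4.1 covers $m\le C\le(m-1)\beta^d$. For larger $C$ and large $L$, the map $\mu$ is surjective by Theorem 4.4, so the minima of Theorem 4.2 are spurious. Since $\Xi\ge(L/2)^d$, Theorem 4.3(ii) with $\delta=2^{-d}$ gives the upper bound. For $m=1$ we have $\Xi=0$, and $\delta$ may be taken arbitrarily small. ∎

## 5 Numerical illustration

The following values are computed from the theorems for RGB images and $3\times3$ kernels. They are not experimental measurements.

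| Depth | Every filter is representable (4.4) | Identity target has a spurious minimum (4.1) | Some target has one (4.1, 4.2, 4.4) |
|---|---|---|---|
| 20 | $C\ge120$ | $3\le C\le338$ | $3\le C\le365$ |
| 50 | $C\ge192$ | $3\le C\le2178$ | $3\le C\le2258$ |

For all large $L$, the threshold is within $8$ of $\frac29(2L+1)^2$.

## 6 Conclusion

For deep linear convolutional networks with at least two input and two output channels, we have located the width that removes spurious minima to within a constant number of channels. It grows with the volume of the receptive field and far exceeds the width needed for representation. The order of the threshold for $m=1$, and the threshold for generic targets, remain open.

## A Proofs

We begin with two standard facts that are used repeatedly.

**Lemma A.1.**

*(a) If $G,E$ are constant matrices and $\operatorname{rank}(G+\tau E)\le\operatorname{rank}G$ for all small $\tau$, then $E(\ker G)\subset\operatorname{im}G$.*

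*(b) Let $V\subset\mathbb R[x]^S$ be finite-dimensional, and let $W_i=\sum_{0\le a<i}x_\nu^aV$. Then $\dim W_i/i$ is nonincreasing. Hence $\dim VP_{s'}\ge\big(\frac{s'+1}{s+1}\big)^d\dim VP_s$ for $s'\le s$.*

*Proof.* (a) Choose bases with $G=\operatorname{diag}(I,0)$. The Schur complement $\tau E_{22}+O(\tau^2)$ must vanish, so $E_{22}=0$.

(b) Multiplication by $x_\nu$ maps $W_i/W_{i-1}$ onto $W_{i+1}/W_i$. Thus $\dim W_i$ is concave in $i$ and vanishes at $i=0$. For the last claim, treat one variable at a time. ∎

### A.1 Proof of Theorem 4.1

Here and in A.2 we may assume $R=S=m$. Surplus inputs or outputs receive zero weights and zero targets. Their contribution to the loss is nonnegative and vanishes at the base point.

Split off the last input and the last output:
$$T_1=[\,u\mid a\,],\qquad T_L=\begin{bmatrix}v\\ b^\top\end{bmatrix},\qquad M=T_{L-1:2},\qquad a,b\in P_k^C .$$
For a target $f^*=\operatorname{diag}(F,\varepsilon)$ with $\varepsilon>0$ constant,
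$$\|\mu(\theta)-f^*\|^2\ge\varepsilon^2+\|vMa\|^2+\|b^\top Mu\|^2-2\varepsilon\, b(0)^\top M(0)a(0).\tag{2}$$
Call $(u^0,M^0,v^0)$ *injective* if the maps $a\mapsto v^0M^0a$ and $b\mapsto b^\top M^0u^0$ are injective on $P_k^C$. Near such a triple there is a constant $c>0$ with
$$\|vMa\|^2+\|b^\top Mu\|^2\ge c(\|a\|^2+\|b\|^2).\tag{3}$$

**Construction.** Order $\{0,\dots,\beta-1\}^d$ as $\alpha_1=0,\alpha_2,\dots$, with consecutive points adjacent. Divide the channels into $m-1$ nonempty groups of size at most $\beta^d$. In a group of size $g$, put
$$h_i=x^{K\alpha_i}-x^{K\alpha_{i+1}}\quad(i<g),\qquad h_g=x^{K\alpha_g}.$$
Each $h_i$ lies in $P_{(L-2)k}$. Up to sign it is a monomial, or a monomial times $(1-x_\nu)(1+x_\nu+\dots+x_\nu^k)$. It is therefore a product of $L-2$ elements of $P_k$, and diagonal layers realize $M^0=\operatorname{diag}(h_i)$.

Let the columns of $u^0$ be the indicator vectors of the groups. Put $v^0=(u^0)^\top$ and $a=b=0$. Since $\sum_ih_i=1$ in each group, the filter is $\operatorname{diag}(I_{m-1},0)$ and the loss is $1$.

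Within a group, with $a_0=0$,
$$\sum_ih_ia_i=\sum_ix^{K\alpha_i}(a_i-a_{i-1}).\tag{4}$$
The terms on the right have disjoint supports, so the triple is injective.

**Local minimality.** The loss is invariant under $T_1\mapsto T_1O$, $T_L\mapsto O^\top T_L$ for orthogonal $O$. Near the base point, the rows of $T_1(0)$ indexed by the first channel of each group form a matrix close to $[I_{m-1}\mid0]$. Choose $O$ close to the identity with its last column in the kernel of this matrix.

After this rotation, $a(0)$ vanishes on those channels. Since $h_i(0)=0$ for $i>1$, we get $M^0(0)a(0)=0$. With $\varepsilon=1$, the last term of (2) then has absolute value at most
$$2\|M(0)-M^0(0)\|\,\|a\|\,\|b\|.$$
By (3), the loss is at least $1$ near the base point. Since $C\ge m$, zero loss is attainable. ∎

**Centered kernels.** Let $K$ be odd, with kernel exponents in $[-k/2,k/2]^d$. Let the last input channel have variance $\omega\in(0,1)$ and the others variance $1$. Use the grid $\{-\beta',\dots,\beta'\}^d$, where $\beta'=\lfloor(L-2)k/(2K)\rfloor$. Order it from $0$ so that consecutive points differ in one coordinate. Since $k$ is even, factorization into real quadratics realizes each $h_i$.

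The loss is at least
$$\omega+\omega\|vMa\|^2+\|b^\top Mu\|^2-2\omega[b^\top Ma]_0,$$
where $[\cdot]_0$ is the constant coefficient. Only the first channel of each group contributes to $[b^\top M^0a]_0$. By (4), its absolute value is at most $\|v^0M^0a\|\,\|b^\top M^0u^0\|$. The quadratic form in $(a,b)$ is thus positive definite at the base triple, and hence nearby. This gives a spurious minimum for $m\le C\le(m-1)(2\beta'+1)^d$.

### A.2 Proof of Theorem 4.2

It suffices to find an injective triple. We then take $F=v^0M^0u^0$, $a=b=0$ and $\varepsilon$ small. By (2) and (3), this is a local minimum of value $\varepsilon^2$.

The two injectivity conditions are Zariski open in $(u,T_2,\dots,T_{L-1},v)$, and transposition exchanges them. So it is enough to satisfy the first.

The group $G=GL_{m-1}(\mathbb R)\times GL_2(\mathbb R)^d$ acts irreducibly on
$$\mathcal P=P_n^{m-1}\cong\mathbb R^{m-1}\otimes(\operatorname{Sym}^n\mathbb R^2)^{\otimes d}.$$
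Each translate of $\mathbf e_1P_k$ has the form $yhP_k$. Here $y\in\mathbb R^{m-1}$, and $h=\prod_\nu(\gamma_\nu x_\nu+\gamma_\nu')^{n-k}$ is a product of $L-1$ elements of $P_k$. With diagonal middle layers, any $C$ such vectors $yh$ can be the columns of $vM$. We therefore need $C$ translates whose sum is direct.

Let $W_0,W_1,\dots$ be translates by independent Gaussian elements of $G$. The numbers
$$r_i=\dim\big(W_0\cap(W_1+\dots+W_i)\big)$$
are almost surely constant, nondecreasing, and at most $\kappa$.

Suppose $0<r_i=r_{i+1}$. Adding a summand then leaves the intersection unchanged, so the summands can be exchanged one at a time. Almost surely,
$$W_0\cap(W_1+\dots+W_i)\subset W_{i+1}+\dots+W_{2i}.$$
By Fubini's theorem, some fixed nonzero vector lies almost surely in the sum on the right. Such vectors form a $G$-invariant subspace, because translation preserves null sets. By irreducibility that sum is $\mathcal P$, so $i\kappa\ge\dim\mathcal P=\kappa\Xi$.

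Let $i_0$ be the first index with $r_{i_0}>0$. A sum of $i_0$ translates is almost surely direct. Some $i\in[i_0,i_0+\kappa-1]$ has $r_i=r_{i+1}$. Hence $i_0\ge\Xi-\kappa+1\ge C$. ∎

### A.3 Proof of Theorem 4.3

Use the notation of Lemma 3.2. Reversing and transposing the layers exchanges inputs and outputs, so we may begin with $S=m$.

**Part (i).** For $1\le l<L$, the columns of $B_l$ lie in $P_{n-k}^S$. Hence $B_ly_l=0$ for some real unit vector $y_l$. Put $y_0=\mathbf e_r$, and replace $T_l$ by $T_l+\tau p_ly_ly_{l-1}^\top$ with arbitrary $p_l\in P_k$. Every $B_l$ is unchanged, including $B_0=f$.

Apply (1) at layer $L$ with $X=p_L\mathbf e_oy_{L-1}^\top$. The coefficient of $\tau^{L-1}$ gives $\Lambda(p_L\cdots p_1\mathbf e_o\mathbf e_r^\top)=0$. These filters span $P_n^{S\times R}$, so $\Lambda=0$.

**Part (ii).** Define constants independent of $L$ and $C$:
$$D=\lceil RS\kappa/\delta\rceil,\quad q=2D,\quad w=2^dq,\quad j=2Dw,\quad s=jk,\quad Q=4dD^2,\quad t=jQ^{2D+1}.$$
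Then $N\le DC$ and $R,S\le D$. Since $C\ge\delta L^d$, we can choose $L_0$ so that $L\ge L_0$ implies
$$L\ge2t,\qquad tD(tk+1)^{2d}\le C/4,\qquad \sqrt N\,\lceil\log_2L\rceil\le C/2.\tag{5}$$

Lemmas A.2 and A.3 move within $\mathcal F$ until the first $j$ layers act as one unconstrained layer of degree $s$. Lemma A.4 controls the remaining layers. Lemma A.5 separates two types of residual $\Lambda$, and we then exclude both.

**Lemma A.2.** *Some point of $\mathcal F$ has $\operatorname{rank}A_t=R$ or $\operatorname{rank}B_{L-t}=S$.*

*Proof.* If $\operatorname{rank}B_t=S$ at $\theta^0$, then $\operatorname{rank}B_{L-t}=S$. Otherwise $\operatorname{rank}B_l\le m-1$ for $1\le l\le t$. The equation $B_l\sigma=0$ on $P_k^{C_l}$ then follows from at most $m-1$ of its rows. Its solution space has dimension at least
$$C\kappa-(m-1)(n+1)^d\ge R\kappa .$$
A subspace of $P_k^{C_l}$ of rank $\rho$ projects injectively to some $\rho$ coordinates, so it has dimension at most $\rho\kappa$. Hence there is $\Sigma_l\in P_k^{C_l\times R}$ of rank $R$ with $B_l\Sigma_l=0$.

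Let $J_l$ select $R$ rows with $\det(J_l\Sigma_l)\ne0$, and put $J_0=I_R$. Replace $T_l$ by $T_l+\tau\Sigma_lJ_{l-1}$ for $l\le t$. All $B_l$ are unchanged. The coefficient of $\tau^t$ in $A_t$ is
$$\Sigma_t(J_{t-1}\Sigma_{t-1})\cdots(J_1\Sigma_1),$$
which has rank $R$. So $\operatorname{rank}A_t=R$ for all but finitely many $\tau$. ∎

We no longer use $S=m$. After transposing if necessary, the relatively open set
$$\mathcal F_1=\{\theta\in\mathcal F:\operatorname{rank}A_t=R\}$$
is nonempty. Let $U_l$ be the real span of the rows of $A_l$. Then $U_0=\mathbb R^{1\times R}$ and $U_l\subset P_kU_{l-1}$. Call layer $l$ *deficient* if this inclusion is strict.

**Lemma A.3.** *At some point of $\mathcal F$, we have $U_i=P_{ik}^{1\times R}$ for all $i\le j$.*

*Proof.* Choose $\theta\in\mathcal F_1$ that maximizes $(\dim U_1,\dots,\dim U_t)$ lexicographically. Let $\Pi_l$ select rows of $A_l$ forming a basis of $U_l$. Define
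$$Y_l=\{y\in\mathbb R^{C_l}:\ \Pi_iT_{i:l+1}\,y=0\text{ for }l\le i\le t\}.$$
These are at most $tR(tk+1)^{2d}$ linear conditions, so $\dim Y_l\ge3C/4$ by (5).

*Step 1: perturbations that act linearly.* Let $b\le t$. For $l\le b$, let $E_l$ be a $C_l\times R$ matrix with rows in $P_kU_{l-1}$. Assume $E_l\in Y_l\otimes P_kU_{l-1}$ for $l<b$. Write $E_l=X_l\Pi_{l-1}A_{l-1}$, where $X_l$ has entries in $P_k$. Replace $T_l$ by $T_l+\tau X_l\Pi_{l-1}$ for $l\le b$.

The new partial products are
$$A_i'=A_i+\tau\sum_{l\le\min(i,b)}T_{i:l+1}E_l .$$
This follows by induction on $i$, because the definition of $Y_l$ gives $\Pi_iA_i'=\Pi_iA_i$ for $i<b$. If $\sum_lB_lE_l=0$, the new point therefore lies in $\mathcal F_1$ for small $\tau$.

Let $E_l$ be the first nonzero term, and suppose it lies in $Y_l\otimes P_kU_{l-1}$. The spaces $U_i$ with $i<l$ are unchanged. Since $\Pi_lE_l=0$, the new $U_l$ contains the old one, and hence also the rows of $E_l$. Maximality gives:

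> (†) If $\sum_lB_lE_l=0$ and the first nonzero term $E_l$ lies in $Y_l\otimes P_kU_{l-1}$, then its rows lie in $U_l$.

*Step 2: at most $2D$ of the first $t$ layers are deficient.* Let $U_l^c$ be a complement of $U_l$ in $P_kU_{l-1}$. If more than $2D$ layers were deficient, the space $\bigoplus_{l\le t}Y_l\otimes U_l^c$ would have dimension greater than $DC\ge N$. It would then contain a nonzero solution of $\sum_lB_lE_l=0$, contradicting (†).

*Step 3: none of the first $j$ layers is deficient.* Among the $2D+1$ intervals $(jQ^i,jQ^{i+1}]$ with $0\le i\le2D$, one contains no deficient layer. Call it $(a,b]$. Then $b=Qa$ and $P_kU_{b-1}=P_{(b-a)k}U_a$.

Since $A_t$ has rank $R$, so does $A_a$. Let $\Delta$ be a nonzero $R\times R$ minor of $A_a$. The adjugate formula gives
$$\Delta P_{(b-Ra)k}^{1\times R}\subset P_kU_{b-1}.\tag{6}$$
Consider the spaces
$$\mathcal W=B_b\,P_{bk}^{C_b\times R},\qquad \mathcal W'=\Delta B_b\,P_{(b-Ra)k}^{C_b\times R}\subset\mathcal W .$$
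Apply Lemma A.1(b) to the real span of the columns of $B_b$. It gives $\dim\mathcal W'\ge(1-R/Q)^d\dim\mathcal W$. Since $\dim\mathcal W\le N$, the codimension of $\mathcal W'$ in $\mathcal W$ is at most $dRN/Q\le C/4$.

Suppose some layer $i\le j$ is deficient, and choose $p\in P_kU_{i-1}\setminus U_i$. The linear map
$$y\mapsto B_i\,yp=B_bT_{b:i+1}\,yp$$
sends $Y_i$ into $\mathcal W$. Since $\dim Y_i>C/4$, it sends some $y\ne0$ into $\mathcal W'$. Put $E_i=yp$. By (6), there is $E_b$ with rows in $P_kU_{b-1}$ such that $B_iE_i+B_bE_b=0$. This contradicts (†). ∎

Thus $\mathcal F_2=\{\theta\in\mathcal F:U_{j-1}=P_{(j-1)k}^{1\times R}\}$ is nonempty and relatively open. For the rest of this proof, put $M=T_{L-1:j+1}$.

**Lemma A.4.** *Let $H$ be a linear map from $P_{(L-1-j)k}^{C_{L-1}\times C_j}$ to real matrices, extended complex-linearly. Suppose $\operatorname{rank}H(M)\le\rho$ throughout $\mathcal F_2$. Let $h=\prod_{j<l<L}h_l$ with $h_l\in P_k$. Then $\operatorname{rank}H(hX)\le\rho$ for some constant complex matrix $X$ of rank at least $C/2$.*

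*Proof.* Let $Z$ be the smallest Zariski closed set of complex parameters that contains $\mathcal F_2$ and is stable under rescaling each layer by a nonzero scalar. Then $0\in Z$, and $\operatorname{rank}H(M)\le\rho$ on $Z$.

*Step 1: every point of $Z$ can move in each middle layer.* Fix $j<l<L$. The parameter space of layer $l$ has dimension at least $C^2\ge N$. Let $Z_l$ be the set of $\theta$ such that $\theta+\mathcal E\subset Z$ for some subspace $\mathcal E$ of codimension $N$ in that space.

The set of such pairs $(\theta,\mathcal E)$ is Zariski closed, and the Grassmannian is projective. Hence $Z_l$ is Zariski closed. It is also stable under rescaling.

For $\theta\in\mathcal F_2$, the kernel of $E\mapsto B_lEA_{l-1}$ has codimension at most $N$. Small real moves in this kernel stay in $\mathcal F_2$, so all complex moves in it stay in $Z$. Thus $\mathcal F_2\subset Z_l$, and minimality gives $Z_l=Z$.

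*Step 2: constant matrices.* Given complex $C\times C$ matrices $(X_l)_{j<l<L}$, form the network with layers $h_lX_l$ padded by zeros, and with all other layers zero. Let $Z'$ be the set of tuples whose network lies in $Z$. It contains $0$. By Step 1, at every point of $Z'$ each $X_l$ can move within $Z'$ along a subspace $\mathcal E_l$ of codimension at most $N$.

Choose a point of $Z'$ maximizing the sum of the ranks of all consecutive products. Small moves cannot lower any of these ranks, so they cannot raise one either.

Let $G=G_2X_lG_1$ be a consecutive product of rank $r$. By Lemma A.1(a), each $E\in\mathcal E_l$ maps $G_1(\ker G)$ into $G_2^{-1}(\operatorname{im}G)$. The first space has dimension $\operatorname{rank}G_1-r$, and the second has codimension $\operatorname{rank}G_2-r$. Therefore
$$(\operatorname{rank}G_1-r)(\operatorname{rank}G_2-r)\le N,$$
and so $r\ge\min(\operatorname{rank}G_1,\operatorname{rank}G_2)-\sqrt N$.

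Take $X_l$ to be a middle factor and use induction on $i$. A product of fewer than $2^i$ consecutive factors has rank at least $C-i\sqrt N$. By (5), the full product has rank at least $C/2$. Let $X$ be this product, padded by zeros. ∎

Write $P_n^{(i)}$ for the elements of $P_n$ of degree at most $n-i$ in $x_1$. Define $P_s^{(i)}$ in the same way.

**Lemma A.5.** *Every linear functional $\lambda$ on $P_n$ satisfies at least one of the following.*

*(a) The matrix $\Gamma_h=\big(\lambda(hx_1^{a+b})\big)_{0\le a,b\le q}$ is invertible for some $h\in P_n^{(2q)}$ that is a product of univariate real polynomials of degree at most one.*

*(b) There is a nonzero $g\in\mathbb R[x_1]$ of degree at most $w$ with $\lambda(gP_n^{(w)})=0$.*

*Proof.* Assume (a) fails. Real-rooted univariate polynomials contain an open set. So $\det\Gamma_{\phi_1\cdots\phi_d}=0$ for all $\phi_\nu\in\mathbb R[x_\nu]$ with $\deg\phi_1\le n-2q$ and the other degrees at most $n$.

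We prove the following claim by induction on $\nu$, with $i=2^\nu q$. For each fixed $\phi_{\nu+1},\dots,\phi_d$, there is a nonzero $g\in\mathbb R[x_1]_{\le i}$ such that
$$\lambda(gh\,\phi_{\nu+1}\cdots\phi_d)=0\qquad\text{for all }h\in P_n^{(i)}\cap\mathbb R[x_1,\dots,x_\nu].\tag{7}$$

For $\nu=1$, the singular symmetric matrices $\Gamma_{\phi_1\cdots\phi_d}$ form a linear space as $\phi_1$ varies. Take a nonzero $g_0\in\mathbb R[x_1]_{\le q}$ in the kernel of a member of maximal rank. Lemma A.1(a) gives $\lambda(g_0^2\phi_1\cdots\phi_d)=0$ for every $\phi_1$. Put $g=g_0^2$.

For the inductive step, regard the left side of (7) as a bilinear form in $(g,h)$ that depends linearly on $\phi_{\nu+1}$. Choose a member of maximal rank. By induction, its left kernel contains some $g_0\ne0$. Its right kernel then contains $g_0h'$ for every $h'\in P_n^{(2i)}\cap\mathbb R[x_1,\dots,x_\nu]$. Lemma A.1(a) gives
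$$\lambda(g_0^2h'\phi_{\nu+1}\cdots\phi_d)=0\qquad\text{for every }\phi_{\nu+1}.$$
This is the claim for $\nu+1$, with $g=g_0^2$. The case $\nu=d$ is (b). ∎

**Completion of the proof.** Suppose $\Lambda\ne0$. Choose indices $o,r$ such that $\lambda(h)=\Lambda(h\,\mathbf e_o\mathbf e_r^\top)$ is a nonzero functional. We claim that at every point of $\mathcal F_2$,
$$\sigma\in P_s^{C_j},\quad B_j\sigma=0,\quad p\in P_k\quad\Longrightarrow\quad\lambda(pM\sigma)=0,\tag{8}$$
where $\lambda$ is applied entrywise.

Indeed, the definition of $\mathcal F_2$ gives a layer perturbation $E$ with $EA_{j-1}=\sigma\mathbf e_r^\top$. Adding $\tau E$ to $T_j$ preserves $f$ and changes $A_{L-1}$ by $\tau M\sigma\mathbf e_r^\top$. Subtracting the two instances of (1) at layer $L$ proves (8).

*Case (a) of Lemma A.5.* Distribute the factors of $h$ to write $h=p\,h_{\rm mid}h_{\rm in}$. Here $p\in P_k$, the polynomial $h_{\rm mid}$ is a product of $L-1-j$ elements of $P_k$, and $h_{\rm in}\in P_s^{(2q)}$. Let $H(M)$ be the map
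$$\mathbb R[x_1]_{\le q}^{C_j}\ni\sigma\longmapsto\big(\lambda(p\,h_{\rm in}x_1^aM\sigma)\big)_{0\le a\le q}.$$
By (8), applied to $h_{\rm in}x_1^a\sigma$, this map vanishes whenever $B_j\sigma=0$. Since $B_j\sigma\in P_n^S$, its rank is at most $N$ on $\mathcal F_2$.

However, $H(h_{\rm mid}X)=\Gamma_h\otimes X$. If $\operatorname{rank}X\ge C/2$, this matrix has rank at least $(2D+1)C/2>N$. This contradicts Lemma A.4.

*Case (b) of Lemma A.5.* Choose a monomial on which $\lambda$ is nonzero. Write it as $p\,h_{\rm mid}h_{\rm in}$, with $p$ and $h_{\rm mid}$ as above and $h_{\rm in}\in P_s$. Let $H(M)$ be the map $\sigma\mapsto\lambda(pM\sigma)$ on $P_s^{C_j}$.

On $\mathcal F_2$, this map vanishes on $\ker B_j$ by (8). It vanishes on $(gP_s^{(w)})^{C_j}$ by the choice of $g$. Let $V$ be the real span of the columns of $B_j$. Lemma A.1(b) gives
$$\operatorname{rank}H(M)\le\dim VP_s-\dim VP_s^{(w)}\le\frac{Nw}{s+1}<\frac C2 .$$
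However, $H(h_{\rm mid}X)$ sends $h_{\rm in}y$ to $\lambda(p\,h_{\rm mid}h_{\rm in})Xy$ for every constant vector $y$. Its rank is therefore at least $\operatorname{rank}X$. This again contradicts Lemma A.4.

Hence $\Lambda=0$. By convexity, $f$ minimizes $\ell$. ∎

### A.4 Proof of Theorem 4.4

Surjectivity requires at least $N$ parameters, so $\kappa C\big((L-2)C+R+S\big)\ge RS(n+1)^d$. This gives the lower bound.

For the upper bound, put $g=\lceil\sqrt L\rceil$. We use two families of paths in $\mathbb Z^d$. All of them start at $0$ and have steps in $\{0,1\}^d$.

- An *input path* has one coordinate equal to $l\mapsto l$. Each other coordinate is $\min(l,a)$ or $l-\min(l,a)$, for some $a\in\{0,1,\dots,g-1\}$.
- An *output path* has one coordinate equal to $0$. Each other coordinate is $\min(l,b)$ or $l-\min(l,b)$, for some $b\in\{0,g,\dots,(g-1)g\}$.

Each family has at most $d(2g)^{d-1}$ members.

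We claim that every $\gamma\in\{0,\dots,L-1\}^d$ equals $\pi(i)+\pi'(L-1-i)$ for some $0\le i<L$, input path $\pi$ and output path $\pi'$. Put $\epsilon_\nu=\min(\gamma_\nu,L-1-\gamma_\nu)$. Choose $\nu^*$ maximizing $\epsilon_\nu$ as the distinguished coordinate, and set $i=\gamma_{\nu^*}$.

In any other coordinate, $\epsilon_\nu\le\min(i,L-1-i)$. Write $\epsilon_\nu=a+b$ with $a,b$ as above. Use the first form in both paths if $\gamma_\nu=\epsilon_\nu$, and the second form otherwise. This proves the claim.

For each input channel and input path $\pi$, allocate a hidden channel that holds the input multiplied by $x^{k\pi(l)}$ after layer $l$. For each output channel and output path $\pi'$, allocate a hidden channel whose content after layer $l$ reaches that output multiplied by $x^{k\pi'(L-l)}$. Both require only monomial kernels. At $l=0$ and $l=L$, respectively, these channels are the inputs and outputs themselves.

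A kernel in layer $i+1$ from a channel of the first kind to one of the second contributes an arbitrary element of
$$x^{k(\pi(i)+\pi'(L-1-i))}P_k$$
to the corresponding entry of the filter. Each route from input to output uses exactly one such kernel, so these contributions add. By the claim, they span $P_n$ in every entry. ∎
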